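\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\tO}{\widetilde O}
\newcommand{\tTh}{\widetilde\Theta}
\newcommand{\Real}{\operatorname{Re}}

\title{Step-Size Lower Bounds for Energy-Gap Estimation\\ with Pauli and Single-Qubit Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shin and Tong showed that an energy gap of a Hamiltonian with $\norm H\le\Lambda$ can be estimated to error $\eps$ in evolution time $\tO(1/\eps)$ with control pulses spaced $\tau=\tTh(1/\Lambda)$ apart. Their pulses are either entangling gates or, for local Hamiltonians, single-qubit rotations by an irrational angle. We prove that simpler pulses do not suffice. With Pauli pulses and product or GHZ-type inputs, $k$-local Hamiltonians require time $\Omega(\tau(\Lambda/\eps)^{\alpha_k})$, where $\alpha_k>1$ for every constant $k\ge10$ and $\alpha_k=2-O(k^{-1/2})$. With arbitrary single-qubit pulses and no locality assumption, the optimal time is $\tTh(1/\eps+\Lambda^2\tau/\eps^2)$, even if state preparation and measurement are unrestricted and adaptive. The step size $\eps/\Lambda^2$ of random Pauli reshaping is therefore optimal, up to logarithms, among all single-qubit pulse sequences. For Pauli pulses the same bound already holds on $O(\log(\Lambda/\eps))$ qubits, where an irrational rotation permits an exponentially lower pulse rate. The main tool is a Hamiltonian under which no sequence of $M$ layers of single-qubit pulses can keep the system in a given product state for longer than $O(\sqrt M/\Lambda)$.
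\end{abstract}

\tableofcontents

\section{Introduction}

Learning a many-body Hamiltonian at the Heisenberg limit generally requires interrupting its evolution with control pulses~\cite{DOS}. The first protocol to reach this limit used random Pauli pulses to reshape the Hamiltonian into a simpler one~\cite{HTFS}, and the method extends to arbitrary few-body interactions~\cite{MFPT}. Pauli pulses are easy to apply, but these protocols apply them very often. For precision $\eps$ and $\norm H\le\Lambda$, the interval between pulses is of order $\eps/\Lambda^2$.

Shin and Tong~\cite{ST} recently raised this interval to $\tTh(1/\Lambda)$, close to the aliasing limit~\cite{ZG}. All their algorithms call one subroutine, which estimates the difference between the energy expectations of two known states. For a general Hamiltonian, the subroutine applies an entangling gate at every step. For a $k$-local Hamiltonian, it rotates each qubit by an irrational multiple of $\pi$, and the interval shrinks by a factor of $k$. Each version thus asks for something that reshaping does not. This leads to the question we study:
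\begin{quote}
\emph{Does the kind of pulse determine how often one must pulse? Could the irrational rotation be replaced by a well-designed Pauli sequence, or the entangling gate by a well-designed sequence of single-qubit gates?}
\end{quote}
High-order dynamical decoupling and extrapolation in the step size both suggest that such replacements could exist. We show that neither replacement is possible.

\subsection{Problem setup}

Let $H$ be an unknown $n$-qubit Hamiltonian with operator norm $\norm H\le\Lambda$. The task is to estimate the \emph{energy gap}
\begin{equation}
\Delta_H:=\bra{0^n}H\ket{0^n}-\bra{10^{n-1}}H\ket{10^{n-1}}
\end{equation}
to additive error $\eps$ with probability at least $2/3$. This is the simplest instance of the subroutine in~\cite{ST}. As there, $k$-local means that every Pauli term has weight at most $k$. We assume throughout that $\eps\le\Lambda/6$ and $\tau\le1/\Lambda$.

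\medskip\noindent\textbf{Access model.}
A \emph{segment} with $M$ queries and duration $\ell=\sum_jt_j$ is a unitary
\begin{equation}
e^{-iHt_M}V_{M-1}\cdots V_1e^{-iHt_1},\qquad t_j>0 .
\end{equation}
It has \emph{single-qubit pulses} if every $V_j$ is a tensor product of single-qubit unitaries, and \emph{Pauli pulses} if every $V_j$ is a Pauli string. An experiment prepares any state of the system and ancillas, runs one segment, and ends with any measurement. A protocol is a sequence of experiments, each of which may depend on earlier outcomes and on random choices.

We also consider one weaker and one stronger model. A protocol has \emph{product inputs} if each initial state is a product state or a superposition of two orthogonal product states. This includes the GHZ-type inputs of~\cite{MFPT}. A protocol has \emph{$E$ general operations} if it consists of at most $E$ segments, joined by arbitrary operations on the system and a quantum memory. An entangling gate or a mid-circuit measurement counts as a general operation.

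\medskip\noindent\textbf{Metrics.}
The total evolution time $T$ is the largest total duration over all sequences of outcomes. The step size is $\tau$ if every $t_j$ is a multiple of $\tau$. Our lower bounds use only that $t_j\ge\tau$, so that there are at most $T/\tau$ queries.

\subsection{Main results}

The notation $\tO$, $\widetilde\Omega$, $\tTh$ hides powers of $\log(\Lambda/\eps)$. Table~\ref{tab:main} summarizes the results. The first concerns constant locality, where the single-qubit protocol of~\cite{ST} starts from a product state and achieves $T=\tO(1/\eps)$ at $\tau=\tTh(1/\Lambda)$.

\begin{theorem}[Pauli pulses, informal]\label{thm:i1}
For each constant $k\ge10$, estimating the energy gap of $k$-local Hamiltonians with Pauli pulses and product inputs requires
\begin{equation}
T=\Omega_k\big(\tau(\Lambda/\eps)^{\alpha_k}\big),\qquad \alpha_k>1,\qquad \alpha_k=2-O(k^{-1/2}).
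\end{equation}
The formal statement is Theorem~\ref{thm:pauli}.
\end{theorem}

A Heisenberg-limited Pauli protocol must therefore shrink its step polynomially in $\eps$, and the exponent approaches that of random reshaping as $k$ grows. Without locality, the same obstruction applies to every single-qubit gate, and we determine the whole tradeoff.

\begin{theorem}[Single-qubit pulses, informal]\label{thm:i2}
For arbitrary Hamiltonians on $\operatorname{poly}(\Lambda/\eps)$ or more qubits, the optimal evolution time with single-qubit pulses is
\begin{equation}
T=\tTh\left(\frac1\eps+\frac{\Lambda^2\tau}{\eps^2}\right).
\end{equation}
With Pauli pulses, this holds from $12\log_2(\Lambda/\eps)$ qubits on. The formal statements are Theorems~\ref{thm:single} and~\ref{thm:upper}.
\end{theorem}

Theorem~\ref{thm:single} also covers intermediate locality. It shows that the factor $k$ lost in the step size of~\cite{ST} cannot be replaced by $k^{o(1)}$. The next result shows that occasional entangling gates do not help.

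\begin{theorem}[Number of general operations, informal]\label{thm:i3}
In the setting of Theorem~\ref{thm:i2}, a protocol with single-qubit pulses and $E$ general operations satisfies $ET=\widetilde\Omega(\Lambda^2\tau/\eps^2)$. The formal statement is part of Theorem~\ref{thm:single}.
\end{theorem}

At $T=\tO(1/\eps)$ and $\tau=\tTh(1/\Lambda)$ this gives $E=\widetilde\Omega(\Lambda/\eps)$. Up to logarithms, this is the number of entangling pulses used in~\cite{ST}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lccc@{}}
\toprule
Pulses & constant $k\ge10$ & $k=\lceil12\log_2(\Lambda/\eps)\rceil$ & no locality\\
\midrule
Entangling & $\tTh(1/\Lambda)$ \cite{ST} & $\tTh(1/\Lambda)$ \cite{ST} & $\tTh(1/\Lambda)$ \cite{ST}\\
Single-qubit & $\tTh(1/\Lambda)$ \cite{ST} & $\tTh(1/\Lambda)$ \cite{ST} & $\tTh(\eps/\Lambda^2)$, Thm.~\ref{thm:i2}\\
Pauli & $\tO\big((\eps/\Lambda)^{\alpha_k-1}/\Lambda\big)^{\dagger}$, Thm.~\ref{thm:i1} & $\tTh(\eps/\Lambda^2)$, Thm.~\ref{thm:i2} & $\tTh(\eps/\Lambda^2)$, Thm.~\ref{thm:i2}\\
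\bottomrule
\end{tabular}
\caption{The largest step size at which the energy gap can be estimated in time $\tO(1/\eps)$, uniformly in the number of qubits. The entry marked $\dagger$ assumes product inputs.}
\label{tab:main}
\end{table}

\subsection{Comparison with previous works}

The closest lower bound is due to Dutkiewicz, O'Brien and Schuster~\cite{DOS}. They show that Heisenberg-limited learning needs $\Omega(1/\eps)$ interleaved operations of any kind, and they ask whether decoupling schemes can match this count. Our bounds are superlinear in $1/\eps$ and depend on the gate set. Our hard instances have unbounded interaction degree, so they do not decide that question for the low-intersection Hamiltonians of~\cite{HTFS}. Other lower bounds treat experiments with no control~\cite{ZG} or with weak static fields~\cite{BZMT}. Some testing problems are known to miss the Heisenberg limit under all controls when evolution is forward only~\cite{ELZ,ACCGL}. In contrast, our task admits the Heisenberg limit with stronger pulses.

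Shin and Tong observe, by a pigeonhole argument, that one product unitary cannot separate the eigenphase of $\ket{0^n}$ from the others by more than $O(1/n)$. This obstructs their perturbative analysis. It does not rule out aperiodic, nondiagonal or adaptive sequences, all of which Theorem~\ref{thm:i2} covers. They also propose removing locality from their learning results. Our theorem shows that, for single-qubit pulses, this cannot be done by generalizing the subroutine to arbitrary Hamiltonians.

In dynamical decoupling, Viola and Knill~\cite{VK} proved that random pulses lose fidelity at rate $O(\Lambda^2\tau)$. Khodjasteh, Erd\'elyi and Viola~\cite{KEV} proved that a minimum pulse interval limits the coherence of a dephasing qubit. Exact Pauli decoupling of few-body terms is related to orthogonal arrays~\cite{SM}, whose size obeys Rao's bound~\cite{Rao}. Lemma~\ref{lem:rao} below is an approximate form of that bound. To our knowledge, no earlier work separates Pauli, single-qubit and entangling pulses by the step size they allow.

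\subsection{Overview of the techniques}

Both lower bounds compare a known Hamiltonian $H_0$ with $H_0+3\eps S$, where $S$ is large only near $\ket{0^n}$. We choose $H_0$ so that it drives the system out of this region in time about $\sqrt M$, whatever the $M$ pulses are. An experiment then collects a signal of order $\eps\sqrt M$, and about $\eps^{-2}$ pulses are needed in total.

For constant $k$, $H_0$ is a sum of commuting $X$-strings of even weight. Pauli pulses can only change their signs, and too few pulses cannot average all these signs to zero. The surviving terms dephase most qubits of any product state. The operator $S$ is a product of $k-1$ independent magnetizations, which amplifies this decay.

General rotations produce complex phases, which can cancel. We prevent this by letting $H_0$ flip a random set of qubits whose size is distributed according to the coefficients of the Fej\'er kernel, a device from the theory of power sums~\cite{Mont}. The harder issue is that amplitude which has left $\ket{0^n}$ could be steered back. We give $H_0$ Gaussian matrix elements and arrange that the dynamics looks the same from $\ket{0^n}$ as from a typical neighbor. Differentiating in the couplings between them and applying Bessel's inequality then bounds the total time spent at $\ket{0^n}$, with no expansion in powers of $H_0$. The result is a smoothness estimate in the sense of Kato~\cite{Kato}. The argument is modeled on Voiculescu's dual operators for free semicircular systems~\cite{Voi}, but it uses no free probability.

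\section{Preliminaries and notation}

We rescale so that $\Lambda=1$ in all proofs. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $k$ in Section~\ref{sec:pauli} and are universal elsewhere. For a segment, $U(t)$ is the propagator up to evolution time $t$, including the pulses. We identify bit strings with subsets of $[n]$.

\subsection{Distinguishing two Hamiltonians}

As in~\cite{HTFS,ST}, we view a protocol as a tree whose nodes are segments and whose edges are outcomes.

\begin{lemma}\label{lem:tree}
Suppose a protocol succeeds on $H_0$ and $H_1$, whose gaps differ by $3\eps$. Let $U_{v,0},U_{v,1}$ be the unitaries of the segment at node $v$ under the two Hamiltonians.
\begin{enumerate}
\item[(a)] If $\delta_v\ge\norm{(U_{v,1}-U_{v,0})\psi_v}$ for the initial state $\psi_v$, some branch has $\sum_v\delta_v^2\ge1/9$.
\item[(b)] If general operations are allowed and $\delta_v\ge\norm{U_{v,1}-U_{v,0}}$, some branch has $\sum_v\delta_v\ge1/3$.
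\end{enumerate}
\end{lemma}

\begin{proof}
The two transcript distributions have total variation distance at least $1/3$. For (a), let $b_v$ be the Bhattacharyya coefficient of the two distributions below $v$. The coefficient of the experiment at $v$ is at least the overlap of its two final states, hence at least $1-\delta_v^2/2$. So $1-b_v\le\delta_v^2/2+\max_w(1-b_w)$, where $w$ ranges over the children of $v$. The total variation distance is at most $\sqrt{2(1-b_{\rm root})}$, which gives (a).

For (b), purify all operations and record their outcomes. The two isometries describing the subtree at $v$ differ in norm by at most $\delta_v$ plus the largest such difference at a child. The difference at the root bounds the total variation distance.
\end{proof}

Taking $H_0=0$ and $H_1=3\eps\ket0\!\bra0_1$ gives the Heisenberg bound $T=\Omega(1/\eps)$ in all our models.

\subsection{Probabilistic tools}

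A standard complex Gaussian $\gamma$ has $\E|\gamma|^2=1$ and $\E\gamma^2=0$. Let $\Psi$ be a smooth vector-valued function of independent such variables $\gamma_s$, with bounded derivatives. Write $\partial_s,\bar\partial_s$ for the Wirtinger derivatives. Integration by parts gives $\E\partial_s\Psi=\E\bar\gamma_s\Psi$. Hence the Bessel and Poincar\'e inequalities read
\begin{equation}\label{eq:BP}
\sum_s\norm{\E\partial_s\Psi}^2\le\E\norm\Psi^2,\qquad
\E\norm{\Psi-\E\Psi}^2\le\sum_s\E\big(\norm{\partial_s\Psi}^2+\norm{\bar\partial_s\Psi}^2\big).
\end{equation}
We also use Gaussian concentration: a real $L$-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-cx^2/L^2}$.

Let $G$ be a Hermitian matrix of size $2^n$ with zero diagonal and independent entries $b_{uv}\gamma_{uv}$ above the diagonal, where $b_{uv}=b_{vu}\ge0$. The bound of Bandeira and van Handel~\cite[Theorem~3.1]{BvH}, applied to the real and imaginary parts of the upper triangle, gives
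\begin{equation}\label{eq:BvH}
\E\norm G\le C\Big(\max_u\big(\textstyle\sum_vb_{uv}^2\big)^{1/2}+\sqrt n\,\max_{u,v}b_{uv}\Big).
\end{equation}

The following consequence of Weyl differencing is proved in Appendix~\ref{app:weyl}. It needs no upper bound on the variance, so it excludes revivals at late times.

\begin{lemma}\label{lem:weyl}
For every $d\ge1$ there is $c_d>0$ with the following property. Let $Q(x)=\sum_{|A|\le d}q_A\prod_{i\in A}x_i$ be a real polynomial in independent uniform signs. If $\max_{|A|=d}|q_A|\le c_d$ and $\sum_{|A|=d}q_A^2\ge1$, then $|\E e^{iQ}|\le1-c_d$.
\end{lemma}

\section{Pauli pulses at constant locality}\label{sec:pauli}

\begin{theorem}\label{thm:pauli}
Fix $k\ge10$ and an even integer $a$ with $10\le a\le k$. Set
\begin{equation}
\beta:=\Big(1-\frac8a\Big)\frac{k-1}{k+a+6},\qquad \alpha:=\frac2{2-\beta}.
\end{equation}
There is a constant $C_k$ such that the following holds for $n\ge C_k(\Lambda/\eps)^2$. Every protocol with Pauli pulses, product inputs and step size $\tau$ that estimates $\Delta_H$ for all $k$-local $H$ with $\norm H\le\Lambda$ has $T=\Omega_k(\tau(\Lambda/\eps)^\alpha)$.
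\end{theorem}

We always have $\alpha>1$, and taking $a=\Theta(\sqrt k)$ gives $\alpha=2-O(k^{-1/2})$.

Put $B:=T/\tau$, which bounds both the number of queries and the total duration. We may assume $B\le\eps^{-2}$. By the Heisenberg bound, we may also assume that $\eps$ is small, and hence $B$ large, in terms of $k$. Choose powers of two $R$ and $y$ with
\begin{equation}\label{eq:Ry}
C_1B\le R^{a/2}\le2^{a/2}C_1B,\qquad y=\Theta\big(B^{(1-8/a)/(k+a+6)}\big),\qquad r:=Ry,
\end{equation}
where $C_1$ is a large constant.

A \emph{plane} is a set of $r^2$ qubits indexed by $\mathbb F_r^2$. We select $y$ of its directions and use only the $yr$ lines in these directions. Each qubit lies on $y$ lines, and any two of them meet only at that qubit. For each line $L$, choose signs $\sigma_A$ such that
\begin{equation}
h_L:=\sum_{A\subseteq L,\ |A|=a}\sigma_AX_A\quad\text{satisfies}\quad\norm{h_L}\le2r^{(a+1)/2},
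\end{equation}
where $X_A=\prod_{j\in A}X_j$. Random signs work, by Hoeffding's inequality and a union bound over the $2^r$ eigenvectors.

The system consists of qubit $1$ and $k-1$ disjoint groups of $y$ planes each. This takes $O(y^3R^2)=O(B)$ qubits, and any others are idle. Let $S_i$ be the average of $Z_j$ over group $i$, and define
\begin{equation}
H_0:=g\sum_Lh_L,\qquad H_1:=H_0+3\eps\,\ket0\!\bra0_1\,S_1\cdots S_{k-1},\qquad g:=\frac1{4ky^2r^{(a+3)/2}} .
\end{equation}
Both Hamiltonians are $k$-local with norm at most $1$, and their gaps differ by $3\eps$.

Fix a segment with Pauli pulses and $M\le B$ queries. Let $\chi_j(t)=\pm1$ according to whether $X_j$ commutes with the product of the pulses applied before time $t$. Up to a Pauli string on the left, the propagator of $H_0$ is $e^{-i\Phi(X)}$, where
\begin{equation}
\Phi(x)=g\sum_A\sigma_A\mu_A\prod_{j\in A}x_j,\qquad \mu_A:=\int_0^t\prod_{j\in A}\chi_j(t')\,dt' .
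\end{equation}
The first lemma says that the pulses cannot decouple any $R$ qubits from one another.

\begin{lemma}\label{lem:rao}
For every set $J$ of $R$ qubits, $\sum_{A\subseteq J,\,|A|=a}\mu_A^2\ge c\,t^2R^a/M$.
\end{lemma}

\begin{proof}
The sum equals $\int_0^t\!\int_0^te_a(z)\,dt'dt''$, where $e_a$ is the elementary symmetric polynomial and $z_j=\chi_j(t')\chi_j(t'')$ for $j\in J$. The even power sums of $z$ equal $R$. The odd power sums all equal $\sum_jz_j=:\sqrt R\,\zeta$. By Newton's identities, $a!\,R^{-a/2}e_a(z)$ is a monic polynomial of degree $a$ in $\zeta$ whose coefficients are bounded in terms of $a$. Since $a$ is even, $e_a(z)\ge-CR^{a/2}$.

If $t'$ and $t''$ belong to the same query, then $e_a(z)=\binom Ra$. Such pairs have measure at least $t^2/M$. The sum is therefore at least $t^2\big(\binom Ra/M-CR^{a/2}\big)$, and the claim follows from \eqref{eq:Ry}.
\end{proof}

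\begin{lemma}[Decay of the magnetization]\label{lem:decay}
Let $t_M:=C_2\sqrt M\,R^2y^{(a+7)/2}$ for a large constant $C_2$. For every initial product state and every time $t_M\le t\le B$ in the segment, the state evolved under $H_0$ satisfies, in each plane,
\begin{equation}
\frac1{r^2}\sum_j\langle Z_j\rangle^2\le\frac5y .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi_j(\pm)$ be the initial amplitudes of qubit $j$ in the $X$ basis, and put $\rho_j:=2\min_\pm|\psi_j(\pm)|^2$. Let $x$ be the outcome of measuring the initial state in that basis. The operator $Z_j$ flips $x_j$, and the derivative $\partial_j\Phi$ does not involve $x_j$. Hence
\begin{equation}
|\langle Z_j\rangle|\le2|\psi_j(+)\psi_j(-)|\,\big|\E e^{2i\partial_j\Phi(x)}\big|\le\sqrt{2\rho_j}\,\big|\E e^{2i\partial_j\Phi(x)}\big| .
\end{equation}
We can sample $x$ in two stages. First put each $j$ in a set $\mathcal F$ independently with probability $\rho_j$. Then let $x_j$ be uniform for $j\in\mathcal F$, and equal to its more likely value otherwise. The quantity $\varphi_j:=|\E[e^{2i\partial_j\Phi}\mid\mathcal F]|$ does not depend on whether $j\in\mathcal F$, so
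\begin{equation}\label{eq:Zphi}
\langle Z_j\rangle^2\le2\,\E\big[\mathbf 1\{j\in\mathcal F\}\,\varphi_j\big].
\end{equation}

Fix $\mathcal F$. The lines through $j$ share no other qubit, so $\varphi_j=\prod_{L\ni j}\varphi_{j,L}$, where $\varphi_{j,L}$ is defined using only the terms of $\Phi$ on $L$. Call $(j,L)$ \emph{bad} if $j\in L\cap\mathcal F$ and $\varphi_{j,L}>1-c_{a-1}$.

We claim that each line has fewer than $R$ bad points. Otherwise, let $J$ be a set of $R$ of them. By Lemma~\ref{lem:rao}, some $j\in J$ has
\begin{equation}
\sum_{j\in A\subseteq J}(2g\mu_A)^2\ge\frac{c\,g^2t^2R^{a-1}}M\ge\frac{c\,t^2}{MR^4y^{a+7}}\ge1 .
\end{equation}
Regard the part of $2\partial_j\Phi$ on $L$ as a polynomial in the variables in $\mathcal F$. Its coefficients of degree $a-1$ are the numbers $\pm2g\mu_A$ with $j\in A\subseteq L\cap\mathcal F$. Each is at most $2gB=O(R^{-3/2})$ in absolute value. Lemma~\ref{lem:weyl} then shows that $(j,L)$ is not bad, a contradiction.

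A plane thus contains fewer than $Ryr$ bad pairs. At most $2Rr=2r^2/y$ of its qubits are bad on at least half of their lines. Every other $j\in\mathcal F$ has $\varphi_j\le(1-c_{a-1})^{y/2}\le1/(2y)$. Averaging \eqref{eq:Zphi} over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pauli}]
Under $H_0$, a product state evolves into a state $\psi(t)$ that is a product over planes. Each $S_i$ is an average of $y$ independent observables of norm $1$, so its variance is at most $1/y$. For $t\ge t_M$, Lemma~\ref{lem:decay} gives $\langle S_i^2\rangle\le6/y$, and therefore $\norm{S_1\cdots S_{k-1}\psi(t)}\le(6/y)^{(k-1)/2}$.

By Duhamel's formula, the final states under $H_0$ and $H_1$ of an experiment of duration $\ell$ differ by at most
\begin{equation}
3\eps\int_0^\ell\norm{S_1\cdots S_{k-1}\psi(t)}dt\le C\eps\big(t_M+\ell\,y^{-(k-1)/2}\big).
\end{equation}
By linearity, a superposition of two orthogonal product states increases this by at most a factor $\sqrt2$. On every branch, $\sum M\le B$ and $\sum\ell\le B$. Lemma~\ref{lem:tree}(a) and \eqref{eq:Ry} give
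\begin{equation}
\tfrac19\le C\eps^2\big(B^{1+8/a}y^{a+7}+B^2y^{-(k-1)}\big)\le C\eps^2B^{2-\beta}.
\end{equation}
Thus $T/\tau=B=\Omega(\eps^{-\alpha})$.
\end{proof}

\section{Arbitrary single-qubit pulses}\label{sec:single}

In this section the initial states are unrestricted. Let $\Gamma(k):=k^{1/40}$ for single-qubit pulses and $\Gamma(k):=2^{k/12}$ for Pauli pulses.

\begin{theorem}\label{thm:single}
Let $n\ge k\ge1$. Every protocol with single-qubit or Pauli pulses and step size $\tau$ that estimates $\Delta_H$ for all $k$-local $H$ with $\norm H\le\Lambda$ has
\begin{equation}\label{eq:single}
T=\Omega\left(\frac1\eps+\frac{\Lambda\tau}\eps\min\Big\{\Gamma(k),\ \frac{\Lambda}{\eps\log(\Lambda/\eps)}\Big\}\right).
\end{equation}
If $\Gamma(k)\ge\Lambda/\eps$, every such protocol with $E$ general operations has
\begin{equation}\label{eq:general}
ET=\Omega\left(\frac{\Lambda^2\tau}{\eps^2\log(\Lambda/\eps)}\right).
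\end{equation}
\end{theorem}

Write $\ket0$ for $\ket{0^n}$, and let $P:=\ket0\!\bra0$. The \emph{dwell time} of a segment is
\begin{equation}
\kappa:=\norm{\int_0^\ell U(t)^\dagger PU(t)\,dt}=\max_{\norm\psi=1}\int_0^\ell|\bra0U(t)\ket\psi|^2dt .
\end{equation}
We deduce Theorem~\ref{thm:single} from the following estimate. In it, the pulses and the initial state may depend on the Hamiltonian.

\begin{theorem}[Dwell time]\label{thm:dwell}
Let $B$ be a sufficiently large integer. Put $n=B^{20}$ for single-qubit pulses and $n=\lceil6\log_2B\rceil$ for Pauli pulses. There is an $n$-qubit Hamiltonian $H_0$ with $\norm{H_0}\le1/2$ under which every segment with $M\le B$ queries and duration $\ell\le B$ has $\kappa\le C\sqrt M$.
\end{theorem}

\subsection{A random Hamiltonian}

Let $\pi$ be a probability distribution on nonzero $n$-bit strings, and let $\pi_*:=\max_s\pi(s)$. Let $G$ be the Hermitian matrix with zero diagonal and entries $G_{uv}=\sqrt{\pi(u\oplus v)}\,\gamma_{uv}$, where the $\gamma_{uv}=\bar\gamma_{vu}$ are otherwise independent standard complex Gaussians. We take
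\begin{equation}
H:=g\,FGF,
\end{equation}
where $F$ is diagonal. The choices of $\pi$ and $F$ are as follows.
\begin{itemize}
\item For Pauli pulses, $\pi$ is uniform and $F=I$.
\item For single-qubit pulses, put $W:=4B$ and $R:=B^6$. To sample from $\pi$, choose $w\in\{1,\dots,W\}$ with probability $\frac2W(1-\frac w{W+1})$, and then a uniform set of $3w$ qubits. Let $F\ket u=\phi(|u|)\ket u$, where $\phi$ equals $1$ on $[0,R]$, decreases linearly on $[R,2R]$, and vanishes from $2R$ on.
\end{itemize}
In the two cases, $\pi_*=O(B^{-6})$ and $\pi_*=O(n^{-3})$, respectively. In both,
\begin{equation}\label{eq:pistar}
\pi_*\,nB^5\log(nB)\to0\qquad\text{as }B\to\infty .
\end{equation}
By \eqref{eq:BvH}, $\E\norm G\le C$. We fix the constant $g\le1$ so that $\E\norm H\le1/4$. Gaussian concentration also gives $\E\norm H^2\le C$.

Fix a segment with $M,\ell\le B$, independent of $H$. For a string $s$, consider the positive semidefinite integral operator on $L^2[0,\ell]$ with kernel
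\begin{equation}
K^s(t,t'):=\bra sU(t)U(t')^\dagger\ket s ,
\end{equation}
and put $K:=K^0$. If $J$ is the map $(J\psi)(t)=\bra0U(t)\ket\psi$, then $K=JJ^*$ and $\kappa=\norm{J^*J}=\norm K$. A bar over a kernel denotes its expectation over $H$, and $\E_s$ denotes expectation over $s\sim\pi$.

The next lemma says that the averaged dynamics looks the same from $s$ as from $0$, up to phases that are almost nonnegatively correlated. It is the only step that uses the algebraic form of the pulses. Its proof is in Appendix~\ref{app:homog}.

\begin{lemma}[Homogeneity]\label{lem:homog}
There are real phases $\theta_t(s)$, constant in $t$ during each query, such that for all $t,t'$,
\begin{align}
\E_s\big|\bar K^s(t,t')-e^{i(\theta_t(s)-\theta_{t'}(s))}\bar K(t,t')\big|&\le CB^{-4},\label{eq:H1}\\
\Real\E_s\,e^{i(\theta_t(s)-\theta_{t'}(s))}&\ge-\frac1{2B}.\label{eq:H2}
\end{align}
\end{lemma}

\subsection{Bounding the dwell time}

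\begin{lemma}\label{lem:mean}
For every fixed segment with $M,\ell\le B$, we have $\E\kappa\le C\sqrt M$.
\end{lemma}

\begin{proof}
In operator norm, $H$ is $C\sqrt{\pi_*}$-Lipschitz in the Gaussian variables, so $U(t)$ is $CB\sqrt{\pi_*}$-Lipschitz. Each value $K(t,t')$ thus has variance at most $CB^2\pi_*$. Bounding the operator norm by the Hilbert--Schmidt norm gives
\begin{equation}\label{eq:Kconc}
\E\norm{K-\bar K}^2\le CB^4\pi_* .
\end{equation}
It therefore suffices to bound $\lambda:=\norm{\bar K}\le B$. Let $f$ be a unit eigenfunction with $\bar Kf=\lambda f$, and note that $\norm f_1\le\sqrt B$. Define
\begin{equation}
\Psi:=\int_0^\ell f(t)\,U(t)^\dagger\ket0\,dt,\qquad\Psi':=U(\ell)\Psi .
\end{equation}
Then $\E\norm\Psi^2=\E\norm{\Psi'}^2=\lambda$ and $\bra0U(t)\Psi=(Kf)(t)$.

For $s$ in the support of $\pi$, let $\partial_s$ be the Wirtinger derivative in $\gamma_{s0}$. Since $F$ equals $1$ at $0$ and at $s$, we have $\partial_sH=g\sqrt{\pi(s)}\,\ket s\!\bra0$. Duhamel's formula gives
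\begin{equation}\label{eq:key}
U(\ell)^\dagger\partial_s\Psi'-\partial_s\Psi=U(\ell)^\dagger\big(\partial_sU(\ell)\big)\Psi=-ig\sqrt{\pi(s)}\int_0^\ell(Kf)(t)\,U(t)^\dagger\ket s\,dt .
\end{equation}
We bound the left side from above and the right side from below.

\emph{The left side.} Both $\Psi$ and $\Psi'$ are integrals against $f$ of a propagator applied to $\ket0$. A second derivative $\partial_{s'}\partial_s$ or $\bar\partial_{s'}\partial_s$ inserts two operators into this propagator, in either order, and integrates over the two insertion times. One is $\ket s\!\bra0$, and the other is $\ket{s'}\!\bra0$ or $\ket0\!\bra{s'}$. In every case the integrand has norm at most $\sqrt{\pi(s)\pi(s')}$ times one of
\begin{equation}
|\bra0V\ket s|,\qquad|\bra0V\ket{s'}|,\qquad|\bra{s'}V\ket s|,\qquad|\bra{s'}V\ket0|,
\end{equation}
where $V$ is a unitary independent of $s$ and $s'$. The last case occurs when $\ket0\!\bra{s'}$ is the insertion nearer to the initial vector $\ket0$. In each case the squares of these bounds sum over $s,s'$ to at most $\pi_*$. By Minkowski's inequality, the squared norms of all these second derivatives sum to at most $CB^5\pi_*$.

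Now condition on all Gaussian variables other than the $\gamma_{s0}$. In \eqref{eq:BP}, the first inequality bounds the conditional means of the vectors $\partial_s\Psi$. The second, applied to $\partial_s\Psi$, bounds their fluctuations. Thus $\sum_s\E\norm{\partial_s\Psi}^2\le\lambda+CB^5\pi_*$, and likewise for $\Psi'$. The expected squared norm of \eqref{eq:key}, summed over $s$, is at most $4\lambda+CB^5\pi_*$.

\emph{The right side.} Replace $Kf$ by $\lambda f$ in \eqref{eq:key}. By \eqref{eq:Kconc}, the integral changes by a vector of mean squared norm at most $CB^5\pi_*$. Since $\norm{\int f(t)U(t)^\dagger\ket s\,dt}^2=\langle f,K^sf\rangle$, we obtain
\begin{equation}\label{eq:upperside}
g^2\lambda^2\,\E_s\langle f,\bar K^sf\rangle\le8\lambda+CB^5\pi_* .
\end{equation}
Let $a_j$ be the integral of $|f|^2$ over query $j$, and let $\theta_j(s)$ be the phase during that query. Then $a_j\ge0$ and $\sum_ja_j=1$. We use \eqref{eq:H1}, then the operator inequality $\bar K\succeq\lambda ff^*$, and then \eqref{eq:H2}:
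\begin{equation}
\E_s\langle f,\bar K^sf\rangle+CB^{-3}\ge\lambda\,\E_s\Big|\sum_ja_je^{-i\theta_j(s)}\Big|^2\ge\lambda\Big(\sum_ja_j^2-\frac1{2B}\Big)\ge\frac\lambda{2M}.
\end{equation}
Combining this with \eqref{eq:upperside}, \eqref{eq:pistar} and $\lambda\le B$ gives $g^2\lambda^3/(2M)\le8\lambda+1$ for large $B$. Hence $\lambda\le C\sqrt M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dwell}]
For a fixed segment, $\kappa$ is $CB^2\sqrt{\pi_*}$-Lipschitz in the Gaussian variables. It exceeds $\E\kappa+1$ with probability at most $\exp(-c/(B^4\pi_*))$.

Round each query duration down to a multiple of $B^{-2}$. For single-qubit pulses, also round each gate to a fixed net of $\mathrm U(2)$ with accuracy $1/(nB^2)$. When $\norm H\le1/2$, this changes the propagator at the start of each query by $O(1/B)$, and so changes $\kappa$ by $O(1)$. There are at most $\exp(CnB\log(nB))$ rounded segments. By \eqref{eq:pistar} and Lemma~\ref{lem:mean}, with probability $1-o(1)$ they all satisfy $\kappa\le C\sqrt M$. Markov's inequality gives $\norm H\le1/2$ with probability at least $1/2$. Any realization with both properties can serve as $H_0$.
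\end{proof}

\subsection{From dwell time to evolution time}

\begin{lemma}\label{lem:perturb}
Suppose a segment of duration $\ell\le B$ has dwell time $\kappa$ under $H_0$, and that $3\eps(\kappa\lceil\log_2B\rceil+1)\le1/2$. Then its unitaries under $H_0$ and $H_1:=H_0+3\eps P$ differ in norm by at most $6\eps\kappa$.
\end{lemma}

\begin{proof}
Let $J_0,J_1$ be the maps $J$ for the two Hamiltonians, and let $K_<$ be the kernel of $J_0J_0^*$ restricted to $t'<t$. Duhamel's formula gives
\begin{equation}
J_1=J_0-3i\eps K_<J_1,\qquad U_1(\ell)-U_0(\ell)=-3i\eps\,U_0(\ell)J_0^*J_1 .
\end{equation}
Use the standard dyadic decomposition of the triangle $t'<t$, with $\lceil\log_2B\rceil$ levels. Each level consists of squares with disjoint rows and disjoint columns, so it has norm at most $\kappa$. The remainder lies in diagonal squares of side at most $1$, so it has norm at most $1$. Therefore $3\eps\norm{K_<}\le1/2$, and $\norm{J_1}\le2\norm{J_0}=2\sqrt\kappa$. The second identity gives the claim.
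\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $B$ be the integer part of $\min\{\Gamma(k),\,c_0/(\eps\log(1/\eps))\}^2$, for a small constant $c_0$. If $B$ is too small for Theorem~\ref{thm:dwell}, both claims follow from the Heisenberg bound.

Otherwise that theorem gives $H_0$ on at most $k$ qubits. Put $H_1=H_0+3\eps P$ on these qubits, and extend both by the identity. They are $k$-local, have norm at most $1$, and have gaps differing by $3\eps$. Since the pulses are products, the remaining qubits do not affect the distance between the two unitaries. For small $c_0$, Lemma~\ref{lem:perturb} bounds this distance by $C\eps\sqrt M$ whenever $M,\ell\le B$.

Cut a longer segment after every $B$-th query and at every time that is a multiple of $B$. This produces at most $1+(M+\ell)/B$ pieces. Every segment therefore admits the bound
\begin{equation}
\delta=C\eps\Big(\sqrt M+\frac{M+\ell}{\sqrt B}\Big).
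\end{equation}
On every branch, $\sum(M+\ell)\le2T/\tau$. Lemma~\ref{lem:tree}(a) gives
\begin{equation}
\frac19\le C\eps^2\Big(\frac T\tau+\frac{T^2}{\tau^2B}\Big).
\end{equation}
Since $\sqrt B\le1/\eps$, this implies $T/\tau\ge c\sqrt B/\eps$. Together with the Heisenberg bound, this is \eqref{eq:single}.

With $E$ general operations, Lemma~\ref{lem:tree}(b) and the Cauchy--Schwarz inequality give
\begin{equation}
\frac13\le C\eps\Big(\sqrt{\frac{ET}\tau}+\frac T{\tau\sqrt B}\Big).
\end{equation}
So either $ET/\tau\ge c/\eps^2$ or $T/\tau\ge c\sqrt B/\eps$. Each implies \eqref{eq:general}.
\end{proof}

\section{A matching upper bound}

Random Pauli pulses attain the lower bound once their bias is removed. We combine reshaping~\cite{HTFS,MFPT} with extrapolation in the step size, which Watson~\cite{Wat} applied to randomly compiled simulation.

\begin{theorem}\label{thm:upper}
Let $\tau\le c/(\Lambda\log^3(\Lambda/\eps))$. For every $n$ and every $H$ with $\norm H\le\Lambda$, the gap $\Delta_H$ can be estimated at step size $\tau$ in time $\tO(1/\eps+\Lambda^2\tau/\eps^2)$. The protocol uses a product state, Pauli pulses and single-qubit measurements.
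\end{theorem}

\begin{proof}
Let $Q$ be uniform in $\{I,Z\}^{\otimes n}$, and define $\mathcal E_x(\varrho):=\E_Q\,e^{-ixQHQ}\varrho\,e^{ixQHQ}$. In the norm induced by the trace norm, $\norm{\mathcal E_x-\mathrm{id}}\le e^{2|x|}-1$. For complex $|x|\le c$ we can thus write
\begin{equation}
\mathcal E_x=\exp\big(x\mathcal D+x^2\mathcal R(x)\big),\qquad\mathcal D:=-i[\operatorname{diag}H,\,\cdot\,],
\end{equation}
with $\mathcal R$ analytic and $\norm{\mathcal R(x)}\le C$. Let $\varrho_0$ be the state $\ket+\ket{0^{n-1}}$, and put
\begin{equation}
h(t,x):=\operatorname{Tr}\big[(X_1+iY_1)\,e^{t\mathcal D+tx\mathcal R(x)}(\varrho_0)\big].
\end{equation}
Then $h(t,0)=e^{it\Delta_H}$. Since $e^{t\mathcal D}$ is an isometry, $|\partial_t^jh(t,x)|\le2\cdot3^je^{Ct|x|}$ for $t\ge0$ and $j\ge0$. If $x$ is a multiple of $\tau$ and $t$ is a multiple of $x$, the real and imaginary parts of $h(t,x)$ are means of $\pm1$ outcomes of experiments of duration $t$.

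Let $p=\lceil C\log(1/\eps)\rceil$, so that $p^3\tau\le1/4$, and let $1/2\le t\le c/(p^2\tau)$. We use the extrapolation lemma of~\cite[Lemma~2]{ST} in the following form. There are weights $c_q$ with $\sum_{q=1}^p|c_q|=O(\sqrt p)$ such that, for $\varphi$ analytic and bounded by a constant on $|x|\le4p^2\tau$,
\begin{equation}
\sum_{q=1}^pc_q\varphi(q^2\tau)=\varphi(0)+O(\sqrt p\,4^{-p}).
\end{equation}
This applies to $\varphi=h(t,\cdot)$.

The time $t$ need not be a multiple of $x=q^2\tau$. We therefore interpolate $h(\cdot,x)$ from the $p$ nearest multiples of $x$ on each side of $t$. These lie in $[1/4,2t]$. The Lagrange remainder is $O((3x)^{2p})$, and each Lagrange weight is at most $p!^2/(p!\,(p-1)!)=p$ in absolute value.

Consequently, up to a bias of at most $\eps^3$, $e^{it\Delta_H}$ is a linear combination of measurable means with total weight $O(p^{5/2})$. It can be estimated to error $\eta\ge\eps/10$ with $\tO(\eta^{-2})$ experiments of duration at most $2t$.

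As in robust phase estimation~\cite{KLY}, use a small constant $\eta$ at $t=\frac12,1,2,\dots,t_*$, where $t_*=\Theta(\min\{1/\eps,1/(p^2\tau)\})$ and $t_*\le1/\eps$. Since $|\Delta_H|\le2$, this resolves the $2\pi$ ambiguity in $t_*\Delta_H$. A final estimate at $t_*$ with $\eta=\eps t_*/4$ determines $\Delta_H$ to error $\eps$. The total time is $\tO(t_*+1/(\eps^2t_*))=\tO(1/\eps+\tau/\eps^2)$.
\end{proof}

\section{Discussion and future work}

At the Heisenberg limit, the step size available for energy-gap estimation depends on the pulses. Entangling pulses allow a nearly constant step for every Hamiltonian. Single-qubit rotations lose a factor polynomial in the locality. Pauli pulses lose a factor exponential in the locality, and with product inputs they lose a power of the precision even at constant locality.

Several gaps remain. For single-qubit rotations, the loss lies between $k^{1/40}$ and $k$, up to logarithms, and we have not optimized the exponent. Theorem~\ref{thm:pauli} leaves open $2\le k\le9$, arbitrary entangled inputs, and other finite gate sets such as the single-qubit Clifford group. Its proof relies on the pulses preserving a commuting family of terms.

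Our lower bounds concern the energy-gap subroutine. They do not directly bound the cost of learning Pauli coefficients, which an algorithm might obtain by another route. We also count a mid-circuit measurement as a general operation. It would be interesting to know whether single-qubit measurements with feedback can improve the tradeoff of Theorem~\ref{thm:i2}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:weyl}}\label{app:weyl}

For disjoint sets $W_1,\dots,W_d$ of variables, call a $d$-set $A$ \emph{transversal} if it has one element in each. Put $v:=4^d\sum_{A\text{ transversal}}q_A^2$. A uniformly random partition has $\E v\ge4^dd!/d^d\ge1$, so we may start with $v\ge1$.

Suppose $4^dc_d^2\le9^{-d}$. As long as $v>9^{-d}$, some $W_i$ has at least two elements. Deleting the element of that $W_i$ which contributes least preserves at least half of $v$. Repeating this, we reach $9^{-d}/2<v\le9^{-d}$.

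For $I\subseteq[d]$, let $x^I$ be $x$ with the variables in $\bigcup_{i\in I}W_i$ negated. Then
\begin{equation}
Y(x):=\sum_{I\subseteq[d]}(-1)^{|I|}Q(x^I)=2^d\sum_{A\text{ transversal}}q_A\prod_{i\in A}x_i ,
\end{equation}
because a monomial survives only if it meets every $W_i$ in an odd number of elements. We have $\E Y^2=v$. Bonami's lemma~\cite[Section~9.1]{OD} gives $\E Y^4\le9^dv^2\le v$. Therefore
\begin{equation}
\E|e^{iY}-1|^2\ge\E Y^2-\tfrac1{12}\E Y^4\ge v/2\ge9^{-d}/4 .
\end{equation}
On the other hand, write $|\E e^{iQ}|=1-\eta$. For some $\omega$ of modulus one, $\E|e^{iQ}-\omega|^2=2\eta$. Each $x^I$ is uniform, and the signs $(-1)^{|I|}$ sum to zero. The triangle inequality then gives $\E|e^{iY}-1|^2\le4^d\cdot2\eta$. Hence $\eta\ge36^{-d}/8$, and we may take $c_d=36^{-d}/8$. \qed

\subsection{Proof of Lemma~\ref{lem:homog}}\label{app:homog}

Let $Q_j$ be the product of the pulses applied before query $j$. Let $t$ and $t'$ lie in queries $j$ and $j'$.

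\paragraph{Pauli pulses.}
Conjugation by $X_s$ preserves the law of $H$ and multiplies $Q_j$ by a sign $e^{i\theta_j(s)}$. Since $\ket s=X_s\ket0$, the left side of \eqref{eq:H1} is zero. The function $e^{i(\theta_j(s)-\theta_{j'}(s))}$ is a character of $s$. Its mean over nonzero $s$ is $1$ or $-1/(2^n-1)$, which gives \eqref{eq:H2}.

\medskip
We now treat single-qubit pulses, so that $Q_j=\bigotimes_iQ_{j,i}$. For $u\in\{0,s\}$,
\begin{equation}
K^u(t,t')=\bra uQ_j\,\widetilde U(t,t')\,Q_{j'}^\dagger\ket u ,
\end{equation}
where $\widetilde U$ is generated by $Q_m^\dagger HQ_m$ during query $m$.

\paragraph{Separating distant frames.}
Let $N$ be the Hamming weight operator, let $\Pi$ project onto $N\le2R$, and put $\Pi_j:=Q_j^\dagger\Pi Q_j$. Then $H=\Pi H\Pi$, and $\Pi$ fixes $\ket0$ and $\ket s$. Define
\begin{equation}
d(j,j'):=\Big(\sum_i|\bra1Q_{j,i}Q_{j',i}^\dagger\ket0|^2\Big)^{1/2}.
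\end{equation}
Each summand is a squared trace distance between pure states, so $d$ satisfies the triangle inequality.

Let $D=\operatorname{diag}(1,1/2)$, and let $V$ be a single-qubit unitary with $|\bra1V\ket0|=\sigma$. The squared singular values of $DVD$ have product $1/16$ and sum $(17-9\sigma^2)/16$. Both are at most $1$, so the smaller is at least $1/16$, and $\norm{DVD}\le e^{-\sigma^2/4}$. Since $\norm{\Pi2^N}\le4^R$,
\begin{equation}
\norm{\Pi_j\Pi_{j'}}\le16^R\norm{2^{-N}Q_jQ_{j'}^\dagger2^{-N}}\le16^Re^{-d(j,j')^2/4}.
\end{equation}
Join two queries if $d\le4\sqrt R$, and call the connected components \emph{clusters}. A cluster has diameter at most $4B\sqrt R$. Queries in different clusters satisfy $\norm{\Pi_j\Pi_{j'}}\le e^{-R}$.

Let $\mathcal C$ be the cluster of $j'$. Evolve $Q_{j'}^\dagger\ket u$ from time $t'$ with the Hamiltonian switched off outside $\mathcal C$, and call the result $\xi$. The initial vector and all time derivatives of $\xi$ lie in ranges of projectors $\Pi_m$ with $m\in\mathcal C$. Hence $\norm{\Pi_m\xi}\le e^{-R}(1+B\norm H)$ at all times for $m\notin\mathcal C$. Duhamel's formula now gives two conclusions, each with error at most $e^{-R}(1+B\norm H)^2$. If $j\notin\mathcal C$, then $K^u(t,t')$ vanishes. If $j\in\mathcal C$, then $K^u(t,t')$ equals the kernel of the switched evolution. The expected error is $O(B^2e^{-R})$. In particular, \eqref{eq:H1} holds across different clusters for any choice of phases.

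\paragraph{The phases.}
Choose a base query $b$ in each cluster, and put $A_j:=Q_jQ_b^\dagger=\bigotimes_iA_{j,i}$ for $j$ in that cluster. The switched kernel is unchanged if every $Q_j$ is replaced by $A_j$. The numbers $\sigma_{j,i}:=|\bra1A_{j,i}\ket0|$ satisfy $\sum_i\sigma_{j,i}^2\le16B^2R$. There is a diagonal unitary $D_{j,i}$ with $\norm{A_{j,i}-D_{j,i}}\le\sqrt2\,\sigma_{j,i}$. Define
\begin{equation}
e^{i\theta_j(s)}:=\prod_{i\in s}\frac{\bra1D_{j,i}\ket1}{\bra0D_{j,i}\ket0}.
\end{equation}

For any $j,j'$, the function $e^{i(\theta_j(s)-\theta_{j'}(s))}$ has the form $\prod_{i\in s}z_i$ with $|z_i|=1$. If the $3w$ elements of $s$ were drawn with replacement, its mean given $w$ would be $z^w$, where $z=(n^{-1}\sum_iz_i)^3$ lies in the closed unit disc. The Fej\'er kernel is nonnegative, and so is its harmonic extension to the disc. That is,
\begin{equation}
\sum_{w=1}^W\frac2W\Big(1-\frac w{W+1}\Big)\Real z^w\ge-\frac1W=-\frac1{4B}.
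\end{equation}
Drawing without replacement changes the mean by at most $9W^2/n\le1/(4B)$. This proves \eqref{eq:H2}.

\paragraph{Comparing the kernels within a cluster.}
Fix $s$. We make the same two changes in the switched kernels for $u=0$ and for $u=s$.

First, replace $A_{m,i}$ by $D_{m,i}$ for all $m\in\mathcal C$ and $i\in s$. Each kernel is a matrix element of a product of unitaries in which each $A_m$ or its inverse occurs at most four times. It thus changes by at most $C\sum_m\sum_{i\in s}\sigma_{m,i}$. A given qubit lies in $s$ with probability at most $3W/n$, and $\sum_i\sigma_{m,i}\le4B\sqrt{nR}$. The mean change is at most $CB^3\sqrt{R/n}=CB^{-4}$.

Second, replace $H$ by $gF'G'F'$. Here $F'\ket v=\phi(|v\setminus s|)\ket v$, and $G'$ keeps only the entries $G_{vv'}$ for which $v\oplus v'$ is disjoint from $s$. We have $\norm{F-F'}\le3W/R$. The variances in a row of $G-G'$ sum to the probability that an independent sample from $\pi$ meets $s$, which is at most $9W^2/n$. By \eqref{eq:BvH}, $\E\norm{G-G'}\le CW/\sqrt n$. The expected change in each kernel is at most $CB(W/R+W/\sqrt n)\le CB^{-4}$.

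After these changes, the Hamiltonian is block diagonal with respect to the bits in $s$, and all blocks have the same law. The pulses act diagonally on those bits. The kernel for $u=0$ is computed in the block where the bits are all zero, and the kernel for $u=s$ in the block where they are all one. Their expectations therefore differ exactly by the factor $e^{i(\theta_j(s)-\theta_{j'}(s))}$. Adding the errors proves \eqref{eq:H1}. \qed

\end{document}
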